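# Sharp learning rate of sparse multiple kernel learning: Exact trade-off between estimation and kernel selection

Claude

*Autonomous unpublished manuscript*

**Abstract.** Suzuki and Sugiyama (2013) bounded the error of sparse multiple kernel learning (MKL) by an unspecified multiple of $\beta^{-2}d(N+\log M)/n$. Here $d$ of the $M$ kernels are active, $N$ is the effective dimension of one component, and $\beta$ is a restricted eigenvalue. For Gaussian noise, we replace this bound by an explicit one that does not involve $\beta$. Put $\ell=\log(M/d)/N$. Our bound is the exact worst-case minimax risk over dependent kernels, including the constant, whenever $\ell$ is at least an explicit threshold $\ell_0$. This covers situations in which estimation and selection have comparable costs. We show that the threshold cannot be lowered. Below it, we bracket the constant and identify it as $\ell\to0$. The main tool is a new oracle inequality for an inflated Gaussian mixture estimator.

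## 1. Introduction

Multiple kernel learning fits a sum of functions from $M$ reproducing kernel Hilbert spaces (RKHSs). When only $d$ summands are present, the error has two sources: the active kernels must be found, and their components must be estimated.

The order of the error is well understood. Meier, van de Geer and Bühlmann (2009) obtained a nearly optimal rate. Koltchinskii and Yuan (2010) and Raskutti, Wainwright and Yu (2012) obtained the optimal one for components of comparable norm. Theorem 2 of Suzuki and Sugiyama (2013), hereafter SS, treats mixed-norm balls and additional smoothness. Its leading terms are

$$
\frac{\tilde C}{\beta^2}\Big(\frac{dN}{n}+\frac{d\log M}{n}\Big), \tag{1}
$$

with $N$ defined in (2) below. Tan and Zhang (2019) weakened the conditions, and Yao and Zhang (2020) obtained adaptive rates for additive models.

Exact constants are known when one source of error dominates. Pinsker's (1980) constant governs additive models with a fixed number of components [Horowitz, Klemelä and Mammen (2006)]. The constant $2$ governs sparse normal means [Donoho et al. (1992)] and sparse linear regression with Gaussian design [Guo et al. (2024)]. We know of no published result that gives the constant for dependent kernels when both sources contribute.

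This paper makes three contributions.

(a) We replace (1) by $(1+o(1))\Psi(\ell)\sigma^2dN/n$, with an explicit function $\Psi$. The restricted eigenvalue enters only through the required sample size.

(b) We show that $\Psi(\ell)$ is the best possible constant for every $\ell\ge\ell_0$. In this range, orthogonal kernels are least favorable among all families with the same spectral constant. The formula fails at every $\ell<\ell_0$.

(c) We prove an oracle inequality for noncommuting smoothers. For $L$ projection estimators, it lowers the remainder $4\sigma^2\log L$ of Leung and Barron (2006) to about $2.51\sigma^2\log L$.

Table 1 places these results among earlier ones.

**Table 1.** Earlier bounds and the present bound

| | Smoothness | Ball | Factor in front of the rate | Optimality |
|---|---|---|---|---|
| Koltchinskii and Yuan | $q=0$ | $\ell_\infty$ | depends on $\beta$ | order |
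| SS, $L_1$-MKL | $q=0$ | $\ell_1$ | $\tilde C/\beta^2$ | order |
| SS, elastic-net MKL | $0\le q\le1$ | $\ell_2$ | $\tilde C/\beta^2$ | order |
| This paper | $0\le q\le1$ | $\ell_p$, $p\ge1$ | explicit, free of $\beta$ | constant, for $\ell\ge\ell_0$ or $\ell\to0$ |

## 2. Preliminaries

### 2.1. Formulation

We observe $y_i=f^*(x_i)+\varepsilon_i$ for $i\le n$, where $f^*=\sum_{m=1}^Mf_m^*$. The component $f_m^*$ lies in a separable RKHS $\mathcal H_m$ with measurable kernel $k_m$ and Gram matrix $\mathbf K_m$. The inputs are i.i.d. with law $\Pi$.

We write $\|\cdot\|$ for the $L_2(\Pi)$ norm, $\|\cdot\|_n$ for the empirical norm and $|\cdot|$ for the Euclidean norm. The integral operator of $k_m$, on either $L_2(\Pi)$ or $\mathcal H_m$, is $T_m$. The $j$th largest eigenvalue of an operator $A$ is $\mu_j(A)$.

Limits are taken as $n\to\infty$. The kernels and $\Pi,M,d,R,\beta$ may vary with $n$. The other parameters below are fixed, and the generic constant $C$ depends only on them.

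### 2.2. Notation and assumptions

The first four assumptions are those of SS, with the Gaussian noise used in their minimax analysis.

**Assumption 1 (Basic assumptions).** The $\varepsilon_i$ are i.i.d. $\mathcal N(0,\sigma^2)$ and independent of the inputs, and $k_m(x,x)\le1$.

**Assumption 2 (Convolution assumption).** For some $0\le q\le1$ and $1\le p\le\infty$, we have $f_m^*=T_m^{q/2}g_m^*$. The set $I_0=\{m:g_m^*\ne0\}$ has at most $d\le M$ elements, and the $\ell_p$ norm of $(\|g_m^*\|_{\mathcal H_m})_m$ is at most $R$.

**Assumption 3 (Spectral assumption).** For some $0<s<1$, $\mu_j(T_m)\le c_0j^{-1/s}$ for all $j,m$.

**Assumption 4 (Sup-norm assumption).** $\|f\|_\infty\le c_1\|f\|^{1-s}\|f\|_{\mathcal H_m}^s$ for all $m$ and $f\in\mathcal H_m$.

An exact constant must reflect the spectrum of combined kernels. Put $\alpha=(1+q)/s$ and $r=Rd^{-1/p}$. Let $\mathcal W$ be the set of $w\in[0,\infty)^M$ with at most $d$ nonzero entries and $\sum_mw_m\le d$. Write $T_w=\sum_mw_mT_m^{1+q}$, acting on $L_2(\Pi)$. We fix $c>0$ such that, with

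$$
N=(cnr^2/\sigma^2)^{1/(1+\alpha)}, \tag{2}
$$

we have

$$
\sup_{w\in\mathcal W}\mu_{\lceil xdN\rceil}(T_w)\le(c+o(1))(xN)^{-\alpha}\qquad\text{for every }x>0. \tag{3}
$$

Such a constant always exists, by the next lemma.

**Lemma 1.** *Let $A_m\succeq0$ satisfy $\mu_j(A_m)\le aj^{-\nu}$ with $\nu>1$. For $w\in\mathcal W$,*

$$
\mu_j\Big(\sum_mw_mA_m\Big)\le\Big(\frac{\nu}{\nu-1}\Big)^{\nu}a\,(d/j)^{\nu}.
$$

*The first factor can be omitted if the $A_m$ have orthogonal ranges.*

Thus $c=\{\alpha/(\alpha-1)\}^\alpha c_0^{1+q}$ is always valid. The value $c=c_0^{1+q}$ is valid for orthogonal RKHSs, and for arbitrary RKHSs when $d=1$.

Let $\beta_b(I)$ be the largest constant such that $\beta_b(I)^2\sum_{m\in I}\|f_m\|^2\le\|\sum_mf_m\|^2$ whenever $\sum_{m\notin I}\|f_m\|\le b\sum_{m\in I}\|f_m\|$.

**Assumption 5 (Sample size assumption).** We have $\beta_2(I_0)\ge\beta$ for some $\beta\in(0,1]$, and

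$$
N\to\infty,\qquad \frac d{\beta^2}\sqrt{\frac{N\log(MN)}n}\to0 .
$$

Let $\mathcal F$ be the class of $f^*$ satisfying Assumption 2 and $\beta_2(I_0)\ge\beta$. Put

$$
\sigma_n^2=\sigma^2/n,\qquad \ell_n=\log(M/d)/N,\qquad
\mathcal R_n=\inf_{\hat f}\sup_{f^*\in\mathcal F}\mathrm E\|\hat f-f^*\|^2 .
$$

## 3. Convergence rate analysis

### 3.1. The convergence rate with an explicit constant

For $0\le u\le1$ and $\gamma>1$, let

$$
\chi_\gamma(u)=-u-\gamma\log(1-u/\gamma),\qquad \chi_{\rm P}(u)=(1-\sqrt{1-u})^2 .
$$

To a function $\chi$ of this kind we attach the number

$$
\mathcal C[\chi]=\min_{\lambda>0}\Big\{\lambda+\int_0^\infty\chi\big((1-\lambda x^\alpha)_+\big)dx\Big\}
=(1+\alpha)\Big(\frac1\alpha\int_0^1\chi(1-x^\alpha)\,dx\Big)^{\alpha/(1+\alpha)}. \tag{4}
$$

Write $C_\gamma=\mathcal C[\chi_\gamma]$. The number $C_{\rm P}=\mathcal C[\chi_{\rm P}]$ is Pinsker's constant. Let $\rho_0\approx0.797$ be the positive root of $-\log(1-\rho)=2\rho$, and define

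$$
\gamma_0=1/\rho_0\approx1.255,\qquad
\ell_0=-\frac12\frac{dC_\gamma}{d\gamma}\Big|_{\gamma=\gamma_0},\qquad
D(\ell)=\inf_{\gamma>1}\{C_\gamma+2\gamma\ell\}.
$$

**Theorem 2 (Sharp convergence rate).** *Under Assumptions 1–5, the estimator of Section 4 can be tuned so that*

$$
\sup_{f^*\in\mathcal F}\mathrm E\|\hat f-f^*\|^2\le(1+o(1))\,\Psi(\ell_n)\,\frac{\sigma^2dN}{n},
$$

*where*

$$
\Psi(\ell)=\min\Big\{\inf_{1<\gamma\le\gamma_0}(C_\gamma+2\gamma\ell),\ \big(\sqrt{C_{\rm P}}+\sqrt{2\ell}\big)^2\Big\}.
$$

*In particular, $\Psi(\ell)\le D(\ell)$ for $\ell\ge\ell_0$.*

The proof is in Appendix C. The parameter $\gamma$ expresses the trade-off: raising it makes selection more expensive and estimation cheaper. Letting $\gamma\downarrow1$ and using $C_\gamma\le1+\alpha$ gives the simpler bound

$$
(1+o(1))\frac{\sigma^2d}{n}\big\{(1+\alpha)N+2\log(M/d)\big\}.
$$

### 3.2. Minimax learning rate

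Define $D^*(\ell)=\inf_{\gamma>1}\{\mathcal C[\max(\chi_\gamma,\chi_{\rm P})]+2\gamma\ell\}$.

**Theorem 3.** *Suppose that $N\to\infty$ and $d\sqrt{N\log(MN)/n}\to0$.*

*(a) Let Assumptions 1, 3 and 4 hold. Let the RKHSs be mutually orthogonal in $L_2(\Pi)$, with a fixed common spectrum satisfying $\mu_j^{1+q}j^\alpha\to c$. If $\log(M/d)=o(nr^2)$, then*

$$
\mathcal R_n\ge(1-o(1))\max\{C_{\rm P},D(\ell_n)\}\,\sigma_n^2dN .
$$

*(b) If $\ell_n\to\ell\in(0,\infty)$, there are kernels and input laws satisfying Assumptions 1–5 and (3) for which*

$$
\mathcal R_n\ge(1-o(1))D^*(\ell)\,\sigma_n^2dN .
$$

The proof is in Appendix D. Let $\Psi^*(\ell)$ be the supremum of $\limsup\mathcal R_n/(\sigma_n^2dN)$ over all sequences of problems that satisfy the conditions of Section 2 and have $\ell_n\to\ell$. This is the best constant that any theorem of the form (1) can have.

**Corollary 4.** *We have $\Psi^*(\ell)=D(\ell)$ if and only if $\ell\ge\ell_0$. Moreover, $\Psi^*(0)=C_{\rm P}$, and*

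$$
C_{\rm P}+2\gamma_0\ell\le\Psi^*(\ell)\le C_{\gamma_0}+2\gamma_0\ell\qquad(0<\ell<\ell_0). \tag{5}
$$

*Proof.* Combine Theorems 2 and 3 with Lemma 7(ii) in Appendix A. ∎

For example, $\alpha=2$ corresponds to first-order Sobolev smoothness. It gives $\ell_0\approx0.71$, $C_{\rm P}\approx0.91$ and $C_{\gamma_0}\approx1.10$.

## 4. Construction of the estimator

### 4.1. An inflated mixture estimator

Let $Y\sim\mathcal N(\theta,I_n)$, and let $W_1,\dots,W_L$ be symmetric matrices with $0\preceq W_\omega\preceq I$. Fix $1<\gamma\le\gamma_0$ and put $\rho_1=1/\gamma$. For $0<\rho\le\rho_1$, define

$$
V_\omega=\frac{(\gamma-1)\rho}{1-\rho}W_\omega(\gamma I-W_\omega)^{-1},\qquad A_\omega=V_\omega(I+V_\omega)^{-1},
$$

$$
\Lambda_\rho(z)=\frac1L\sum_\omega\det(I-A_\omega)^{1/2}e^{z^\top A_\omega z/2},\qquad b_\rho=\nabla\log\Lambda_\rho .
$$

Then $0\preceq A_\omega\preceq\rho I$, and $A_\omega=W_\omega/\gamma$ at $\rho=\rho_1$. The function $b_\rho$ is the posterior mean under the uniform mixture of the priors $\mathcal N(0,V_\omega)$.

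With $\bar\rho=\max(\rho,\rho_0)$, set

$$
\kappa(\rho)=\min\Big\{1,\frac{-\log(1-\rho)}\rho-1\Big\},\qquad
t(\rho)=\kappa(\rho)\frac{\rho_1(1-\rho_1)}{\bar\rho(1-\bar\rho)} .
$$

Since $1/2<\rho_0\le\rho_1$, we have $t\le\kappa\le1$ and $t(\rho_1)=1$. For an independent $Z'\sim\mathcal N(0,I_n)$, define

$$
F_\rho=\frac{\mathrm E\big[b_\rho(\sqrt t\,Y+\sqrt{1-t}\,Z')\mid Y\big]}{\rho\sqrt t},\qquad
\hat\theta=\gamma\int_0^{\rho_1}F_\rho\;d\{\rho\,t(\rho)\}. \tag{6}
$$

**Theorem 5.** *(a) For every $\theta$, the estimator (6) satisfies*

$$
\mathrm E|\hat\theta-\theta|^2\le\min_\omega\{\theta^\top(I-W_\omega)\theta+\operatorname{tr}\chi_\gamma(W_\omega)\}+2\gamma\log L .
$$

*(b) For each $0<u<1$, there is an estimator satisfying the same bound with $\chi_\gamma$ replaced by $\chi_{\rm P}/u$ and $2\gamma$ by $2/(1-u)$.*

Since $\chi_{\gamma_0}(1)=1$, taking the $W_\omega$ to be projections gives contribution (c).

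Part (b) is a form of the progressive mixture rule [Yang and Barron (1999), Catoni (2004)]. Both parts use the known relation between log-marginal densities and squared error [Guo, Shamai and Verdú (2005), George, Liang and Xu (2006)].

Part (a) has two further ingredients. The prior and the noise level move at different speeds, and the posterior mean is inflated by $1/\rho$. The following lemma controls the effect of the inflation without any commutativity.

**Lemma 6.** *Let $b=\nabla\log\sum_\omega a_\omega e^{z^\top A_\omega z/2}$, where $a_\omega>0$, $0\preceq A_\omega\preceq\rho I$ and $\rho<1$. For $\vartheta\in\mathbb R^n$ and $Z\sim\mathcal N(0,I_n)$, write*

$$
b(\vartheta+Z)=\bar b+\Gamma Z+H,
$$

*where $H$ collects the Hermite components of degree at least two. Then*

$$
|\bar b|^2\le\rho\langle\vartheta,\bar b\rangle+\frac{\rho^2}{4(1-\rho)}\mathrm E|H|^2 .
$$

*Proof.* The function $b$ is the gradient of a convex function, so $\Gamma=\mathrm E\nabla b\succeq0$. Given $U=\vartheta+Z$, draw $\omega$ with probability $p_\omega(U)\propto a_\omega e^{U^\top A_\omega U/2}$. Put

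$$
\xi=\mathrm E[Z\mid\omega],\qquad \zeta=A_\omega(\vartheta+\xi)-\bar b .
$$

Both have mean zero, because $b(U)=\mathrm E[A_\omega U\mid U]$.

Since $\nabla\log p_\omega(U)=A_\omega U-b(U)$, Gaussian integration by parts gives $\xi=\mathrm E[A_\omega U-b(U)\mid\omega]$. Equivalently,

$$
(I+\Gamma)\xi=\zeta-\mathrm E[H\mid\omega].
$$

In the root mean square norm, therefore, $\|\xi\|_2\le\|\zeta\|_2+\|H\|_2$.

Next, $A_\omega^2\preceq\rho A_\omega$ implies $|\bar b+\zeta|^2\le\rho\langle\vartheta+\xi,\bar b+\zeta\rangle$. Taking expectations,

$$
|\bar b|^2\le\rho\langle\vartheta,\bar b\rangle+\rho\|\zeta\|_2\|H\|_2-(1-\rho)\|\zeta\|_2^2 .
$$

Maximizing over $\|\zeta\|_2$ finishes the proof. ∎

### 4.2. Application to MKL

Fix an integer $K\ge3$, and set

$$
\tau=N^{-1/s},\qquad B=\max(1,c_1^2)N,\qquad \delta=\{4(\alpha+5)B\log(MN)/n\}^{1/2}.
$$

Assumption 5 says that $d\delta/\beta^2\to0$.

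*Step 1 (Denoising).* Take $\chi=\chi_\gamma$ or $\chi_{\rm P}$, and let $\lambda$ attain the minimum in (4). For each $w\in\mathcal W$ with entries in $(K+1)^{-1}\mathbb Z$, form

$$
G_w=\sum_mw_m\frac{\mathbf K_m}n\Big(\frac{\mathbf K_m}n+\delta\tau I\Big)^q,\qquad
W_w=(I-\lambda cN^{-\alpha}G_w^{-1})_+ ,
$$

with $W_w=0$ on the null space of $G_w$. Apply the corresponding part of Theorem 5 to $Y=(y_i/\sigma)_i$, and put $\hat y=\sigma\hat\theta$.

*Step 2 (Extension to new inputs).* Let $\hat T_m$ be the empirical covariance operator on $\mathcal H_m$. Let $\pi_m$ be its spectral projection onto the eigenvalues above $\tau$. Define

$$
\Omega(f)=\sum_m\big\{\|\pi_mf_m\|_n+\sqrt\tau\,\|(I-\pi_m)f_m\|_{\mathcal H_m}\big\},
$$

$$
\hat f\in\operatorname{argmin}\Big\{\|\hat y-f\|_n+\frac{\beta}{K\sqrt d}\,\Omega(f):\ \sum_m\|f_m\|_{\mathcal H_m}\le dr\Big\}. \tag{7}
$$

The loss in (7) is that of the square-root Lasso [Belloni, Chernozhukov and Wang (2011)]. The penalty is a two-band relative of that of Yao and Zhang (2020). Neither step uses $\Pi$.

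## 5. Comparison with existing bounds

By (2),

$$
\frac{\sigma^2dN}{n}=c^{1/(1+\alpha)}\,d^{\,1-2/\{p(1+\alpha)\}}\Big(\frac{\sigma^2}n\Big)^{\alpha/(1+\alpha)}R^{2/(1+\alpha)} .
$$

For $(p,q)=(1,0)$ this has the order of the leading term in the $L_1$-MKL bound of SS. For $p=2$ it has the order of the leading term in their elastic-net bound. Theorem 2 removes the factor $\beta^{-2}$ and the additional middle term from both bounds. It also replaces $\log M$ by $\log(M/d)$ and covers $p<2$ together with $q>0$.

SS use $\beta_b$ with $b\ge16$, which is at most $\beta_2$. Their sample size conditions imply $d(N+\log M)=O(\beta^2\sqrt n)$. For $N\to\infty$, this gives Assumption 5 when $(\log M)/N$ tends to $0$ or $\infty$. In between, we need $o$ in place of $O$.

The gain has costs. Our bound is in expectation and uses Gaussian noise. The tuning uses the class parameters, as in Theorem 2 of SS, and also $\beta$. Step 1 sums over supports, so its running time is exponential in $d$. We make no claim about the constants of the convex estimators of SS.

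For orthogonal additive components, Gayraud and Ingster (2012) and Butucea and Stepanova (2017) found sharp thresholds for detection and selection when $\log M=o(N)$. Optimal orders for aggregating general affine estimators are given by Bellec (2018) and Peng (2026). Corollary 4 requires the exact coefficient of $\log L$ together with the exact variance term, and Theorem 5(a) supplies both.

## 6. Discussion about the threshold

The lower bound explains $\gamma_0$. Consider a coefficient with signal-to-noise ratio $v$.

If its direction belongs to one kernel only, the coefficient is lost entirely as long as that kernel cannot be identified. It contributes $v$ to the error and reveals $h(v)/2$ nats about the kernel, where

$$
h(v)=v-\log(1+v).
$$

If all competing kernels share the direction, it reveals nothing but contributes only $v/(1+v)$.

Price information at $2\gamma$ per nat. The best net contributions of the two options are then $\chi_\gamma$ and $\chi_{\rm P}$; see (8). The first dominates at all frequencies exactly when $\gamma\le\gamma_0$. For larger $\gamma$, it pays to share the lowest frequencies.

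We conjecture that $\Psi^*=D^*$ on $(0,\ell_0)$. We have not proved this. On that interval we know only that $D^*\le\Psi^*\le\Psi$.

## 7. Conclusion

We have replaced the unspecified, design-dependent factor in the learning rate of sparse MKL by an explicit constant. It is optimal for all $\ell\ge\ell_0$ and as $\ell\to0$. The exact value for $0<\ell<\ell_0$ remains open, as does attainability in polynomial time for dependent kernels.

## Appendix A: Evaluation of spectra and constants

*Proof of Lemma 1.* Rotfel'd's (1969) inequality states that $\operatorname{tr}\varphi(\sum A_m)\le\sum\operatorname{tr}\varphi(A_m)$ for positive operators and nonnegative concave $\varphi$ with $\varphi(0)=0$. Let $z>0$ be the eigenvalue in question, and take $\varphi(x)=\min(1,x/z)$. Then

$$
j\le\sum_m\int_0^\infty\min\Big(1,\frac{aw_m}{zx^\nu}\Big)dx
=\frac\nu{\nu-1}\sum_m\Big(\frac{aw_m}z\Big)^{1/\nu}
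\le\frac{\nu d}{\nu-1}\Big(\frac az\Big)^{1/\nu}.
$$

For orthogonal ranges, counting eigenvalues directly gives $j\le\sum_m(aw_m/z)^{1/\nu}$. ∎

A *profile* is a pair $(v,a)$ with $v:(0,\infty)\to[0,\infty)$ and $a\ge0$. It is *admissible for $\ell$* if $\int x^\alpha v\le1$ and $\int_a^\infty h(v)\le2\ell$. Its *value* is

$$
\int_0^a\frac v{1+v}+\int_a^\infty v .
$$

**Lemma 7.** *(i) The set $\{\chi_{\rm P}>\chi_\gamma\}$ is empty for $\gamma\le\gamma_0$. For $\gamma>\gamma_0$ it is a nondegenerate interval with right endpoint $1$.*

*(ii) For $\ell\ge\ell_0$, the infimum defining $D(\ell)$ can be restricted to $\gamma\le\gamma_0$. For $0<\ell<\ell_0$, we have $D^*(\ell)>D(\ell)$ and $D^*(\ell)\ge C_{\rm P}+2\gamma_0\ell$.*

*(iii) For $0<\ell<\infty$, some admissible profile has value at least $D^*(\ell)$, and some admissible profile with $a=0$ has value at least $D(\ell)$. Some profile admissible for $0$ has value $C_{\rm P}$.*

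*Proof.* (i) Both functions vanish at $0$. The derivative of $\chi_{\rm P}-\chi_\gamma$ has the sign of $\gamma-1-\sqrt{1-u}$, which changes at most once, from negative to positive. Also $\chi_\gamma(1)\ge1=\chi_{\rm P}(1)$ if and only if $\gamma\le\gamma_0$. This proves (i), and shows that the functions meet at most once in $(0,1]$.

(ii) For $u<1$, direct maximization gives

$$
\chi_\gamma(u_+)=\max_{v\ge0}\{v-\gamma h(v)-(1-u)v\},\qquad
\chi_{\rm P}(u_+)=\max_{v\ge0}\Big\{\frac v{1+v}-(1-u)v\Big\}. \tag{8}
$$

For $\chi=\chi_\gamma$, the objective in (4) is therefore jointly convex in $(\lambda,\gamma)$. Hence $C_\gamma$ is convex. The derivative of $C_\gamma+2\gamma\ell$ at $\gamma_0$ is $2(\ell-\ell_0)$, which proves the first claim.

Let $0<\ell<\ell_0$. For $\gamma\le\gamma_0$ we have $C_\gamma+2\gamma\ell\ge C_{\gamma_0}+2\gamma_0\ell>D(\ell)$, and $C_{\gamma_0}\ge C_{\rm P}$ by (i). For $\gamma>\gamma_0$, the number $\mathcal C[\max(\chi_\gamma,\chi_{\rm P})]$ is at least $C_{\rm P}$ and strictly exceeds $C_\gamma$. The infimum defining $D^*$ is attained on $[\gamma_0,\infty)$, so both remaining claims follow.

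(iii) Let $\chi$ be $\max(\chi_\gamma,\chi_{\rm P})$, $\chi_\gamma$ or $\chi_{\rm P}$, and let $\lambda$ attain (4). Let $v(x)$ be the maximizer in the relevant part of (8) at $u=1-\lambda x^\alpha$. By (i), the second part is used on an initial interval $(0,a)$.

Stationarity in $\lambda$ gives $\int x^\alpha v=1$. The profile then has value

$$
\mathcal C[\chi]+2\gamma\,\ell(\gamma),\qquad\text{where } \ell(\gamma)=\frac12\int_a^\infty h(v).
$$

This settles the case $\chi=\chi_{\rm P}$.

In the other two cases, $v=u_+/(\gamma-u_+)$ beyond $a$, and $\ell(\gamma)$ is continuous by dominated convergence. It diverges as $\gamma\downarrow1$, since then $a=0$ and $x^{-\alpha}$ is not integrable at $0$. It vanishes as $\gamma\to\infty$, since $h(v)\le(\gamma-1)^{-2}$ on a support of length $O(\gamma^{1/(1+\alpha)})$. So we may choose $\gamma$ with $\ell(\gamma)=\ell$. ∎

## Appendix B: Proof of Theorem 5

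Write $\mathcal G(F)=|\theta|^2-\mathrm E|F-\theta|^2$, which is concave in $F$. All derivatives of $\log\Lambda_\rho$ grow at most polynomially, which justifies the differentiations below.

*Part (a).* Define

$$
\Phi(t,\rho)=2\,\mathrm E\log\Lambda_\rho(\sqrt t\theta+Z),
$$

$$
J_1=\mathrm E\langle\sqrt t\theta,b_\rho(\sqrt t\theta+Z)\rangle,\qquad J_2=\mathrm E|b_\rho(\sqrt t\theta+Z)|^2 .
$$

Then $t\,\partial_t\Phi=J_1$. From $\rho(1-\rho)\partial_\rho A_\omega=A_\omega-A_\omega^2$, each summand of $\Lambda_\rho$ satisfies

$$
2\rho(1-\rho)\partial_\rho\Lambda=z\cdot\nabla\Lambda-\Delta\Lambda ,
$$

and so does $\Lambda_\rho$. After division by $\Lambda_\rho$, the right side is $z\cdot b_\rho-\operatorname{div}b_\rho-|b_\rho|^2$. By Stein's identity its expectation is $J_1-J_2$. Along the curve $t=t(\rho)$ we thus have

$$
\frac{d\Phi}{d\rho}=\frac{t'}tJ_1+\frac{J_1-J_2}{\rho(1-\rho)} .
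$$

The function $\rho t$ is proportional to $-\log(1-\rho)-\rho$ for $\rho<\rho_0$, and to $1/(1-\rho)$ for $\rho>\rho_0$. In both ranges $(\rho t)'/(\rho t)=1/\{\kappa(1-\rho)\}$. Substitution gives

$$
\frac{d\Phi}{d\rho}=\frac{(\rho t)'}{\rho t}\Big\{(1+\kappa)J_1-\frac\kappa\rho J_2\Big\}. \tag{9}
$$

We claim that

$$
\rho^2t\,\mathrm E|F_\rho|^2\le\kappa J_2+(1-\kappa)\rho J_1 . \tag{10}
$$

Use the notation of Lemma 6 with $\vartheta=\sqrt t\theta$. The conditional expectation in (6) multiplies the Hermite component of degree $k$ by $t^{k/2}$. Since $t\le\kappa$, the left side of (10) is at most

$$
|\bar b|^2+\kappa\operatorname{tr}\Gamma^2+\kappa^2\mathrm E|H|^2
=\kappa J_2+(1-\kappa)\big(|\bar b|^2-\kappa\,\mathrm E|H|^2\big).
$$

This proves (10) when $\kappa=1$. For $\rho<\rho_0$, Lemma 6 shows that it suffices to check $4(1-\rho)\kappa/\rho^2\ge1$. In this range

$$
\frac{(1-\rho)\kappa}{\rho}=\frac12-\sum_{k\ge1}\frac{\rho^k}{(k+1)(k+2)}
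$$

is positive and decreasing. Hence $4(1-\rho)\kappa/\rho^2\ge4(1-\rho_0)/\rho_0^2>1$, because $\rho_0<0.8$. The claim follows.

Since $\mathcal G(F_\rho)=2J_1/(\rho t)-\mathrm E|F_\rho|^2$, relations (9) and (10) give

$$
(\rho t)'\,\mathcal G(F_\rho)\ge d\Phi/d\rho .
$$

The measure $\gamma\,d(\rho t)$ has mass one, and $\Phi\to0$ as $\rho\to0$. By concavity, $\mathcal G(\hat\theta)\ge\gamma\Phi(1,\rho_1)$. Keeping a single summand of $\Lambda_{\rho_1}$ gives, for every $\omega$,

$$
\gamma\Phi(1,\rho_1)\ge\theta^\top W_\omega\theta-\operatorname{tr}\chi_\gamma(W_\omega)-2\gamma\log L .
$$

This is part (a).

*Part (b).* Using auxiliary noise, split $Y$ into independent $Y'\sim\mathcal N(\theta,I/u)$ and $Y''\sim\mathcal N(\theta,I/(1-u))$. Condition on $Y'$, and put $a_\omega=\{I-(I-W_\omega)^{1/2}\}Y'$. For $t\le1-u$, adding noise to $Y''$ and rescaling produces $U_t\sim\mathcal N(\sqrt t\theta,I)$. Let

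$$
\Lambda_t(z)=\frac1L\sum_\omega e^{\sqrt t\langle a_\omega,z\rangle-t|a_\omega|^2/2},\qquad F_t=t^{-1/2}\nabla\log\Lambda_t(U_t).
$$

Here $2t\,\partial_t\Lambda_t=z\cdot\nabla\Lambda_t-\Delta\Lambda_t$. The computation in part (a) now shows that the derivative of $2\mathrm E\log\Lambda_t(U_t)$ is $\mathcal G(F_t)$. The average of $F_t$ over $(0,1-u)$ therefore has conditional risk at most

$$
\min_\omega|a_\omega-\theta|^2+\frac{2\log L}{1-u}.
$$

Finally, $\mathrm E|a_\omega-\theta|^2=\theta^\top(I-W_\omega)\theta+\operatorname{tr}\chi_{\rm P}(W_\omega)/u$. Averaging out the auxiliary noise does not increase the risk. ∎

## Appendix C: Proof of Theorem 2

### C.1. The design event

For $f\in\mathcal H_m$, put $\|f\|_\tau^2=\|f\|^2+\tau\|f\|_{\mathcal H_m}^2$. Let $\mathcal E$ be the event that

$$
|\langle f,g\rangle_n-\langle f,g\rangle|\le\delta\|f\|_\tau\|g\|_\tau\qquad\text{for all }m,m',\ f\in\mathcal H_m,\ g\in\mathcal H_{m'}. \tag{11}
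$$

We use the following Bernstein inequality [Tropp (2015), Theorem 7.3.1; see Minsker (2017) for the passage to Hilbert spaces]. Let $X_i$ be i.i.d. centered operators with $\|X_i\|_{\rm op}\le b$, $\mathrm EX_iX_i^*\preceq V_1$ and $\mathrm EX_i^*X_i\preceq V_2$. Put $v=\max_k\|V_k\|_{\rm op}$. For $\delta\ge\sqrt{v/n}+b/(3n)$,

$$
\Pr\Big(\Big\|\frac1n\sum_iX_i\Big\|_{\rm op}\ge\delta\Big)\le\frac{4\operatorname{tr}V_1+4\operatorname{tr}V_2}{v}\exp\Big(-\frac{n\delta^2/2}{v+b\delta/3}\Big).
$$

Assumption 4 gives $\|f\|_\infty^2\le B\|f\|_\tau^2$. The evaluation vectors of $(\mathcal H_m,\|\cdot\|_\tau)$ therefore have squared norm at most $B$. Their second moment operator is at most $I$ and has trace at most $B$.

Apply the inequality to the centered tensor products of these vectors, with $b=2B$. For $V_k$, take $B$ times the second moment operator with its top eigenvalue raised to $1$. A union bound gives, for large $n$,

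$$
\Pr(\mathcal E^c)\le8(B+1)M^2(MN)^{-\alpha-5}.
$$

Since $\sum_m\|g_m^*\|_{\mathcal H_m}\le dr$, the truth is feasible in (7), and $\|\hat f-f^*\|\le2dr$ always. As $r^2=\sigma_n^2N^{1+\alpha}/c$, the event $\mathcal E^c$ contributes $o(\sigma_n^2dN)$ to the risk.

From now on, fix a design in $\mathcal E$. By (11),

$$
(1-\delta)T_m\preceq\hat T_m+\delta\tau\preceq(1+\delta)T_m+2\delta\tau . \tag{12}
$$

The map $x\mapsto x^q$ is operator monotone, so

$$
f_m^*=(\hat T_m+\delta\tau)^{q/2}\tilde g_m,\qquad
\|\tilde g_m\|_{\mathcal H_m}^2\le(1-\delta)^{-1}\|g_m^*\|_{\mathcal H_m}^2 . \tag{13}
$$

### C.2. The empirical spectrum

**Lemma 8.** *Uniformly on $\mathcal E$, the bound (3) holds with $G_w$ in place of $T_w$.*

*Proof.* Let $Q_m=\{(1+\delta)T_m+2\delta\tau\}^q$. For $g\in\bigoplus_m\mathcal H_m$, put $f_m=\sqrt{w_m}\,Q_m^{1/2}g_m$ and $f=\sum_mf_m$. By (12), the eigenvalues of $G_w$ are at most those of the quadratic form $g\mapsto\|f\|_n^2$.

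We have $(T_m+\tau)Q_m\preceq C(T_m^{1+q}+N^{-\alpha})$. By (11) and the Cauchy–Schwarz inequality,

$$
\|f\|_n^2\le\|f\|^2+Cd\delta\sum_m\big\langle g_m,(w_mT_m^{1+q}+N^{-\alpha})g_m\big\rangle_{\mathcal H_m}.
$$

The form $\|f\|^2$ has the nonzero eigenvalues of $\sum_mw_mT_mQ_m$ on $L_2(\Pi)$. This operator is at most

$$
(1+\delta)T_w+\mathbf 1_{q>0}(2\delta\tau)^q\sum_mw_mT_m .
$$

Weyl's inequality and Lemma 1 now yield

$$
\mu_{j+2k}(G_w)\le(1+\delta)\mu_j(T_w)+C\mathbf 1_{q>0}(\delta\tau)^q(d/k)^{1/s}+Cd\delta\{(d/k)^\alpha+N^{-\alpha}\}.
$$

Take $k=\lceil\eta dN\rceil$ and $j=\lceil(x-3\eta)dN\rceil$. For fixed $\eta$, the last two terms are $o(N^{-\alpha})$. Apply (3) and let $\eta\downarrow0$. ∎

### C.3. The error of Step 1

The number of grid points satisfies

$$
L\le\binom Md\binom{(K+2)d}{d},\qquad\text{so}\qquad \log L\le dN(\ell_n+o(1)).
$$

Choose $w_m=\lceil K\|g_m^*\|_{\mathcal H_m}/r\rceil/(K+1)$. This is a grid point, and

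$$
\sum_{m\in I_0}\|g_m^*\|_{\mathcal H_m}^2/w_m\le(1+1/K)dr^2 .
$$

Let $\theta=(f^*(x_i)/\sigma)_i$. By (13), $\sigma_n\theta=G_w^{1/2}z$ for some $z$ with $|z|^2\le(1+1/K)dr^2/(1-\delta)$. Hence

$$
\theta^\top(I-W_w)\theta\le\lambda cN^{-\alpha}|z|^2/\sigma_n^2\le(1+1/K+o(1))\lambda dN .
$$

Moreover,

$$
\frac{\operatorname{tr}\chi(W_w)}{dN}=\int_0^\infty\chi\Big(\Big(1-\frac{\lambda cN^{-\alpha}}{\mu_{\lceil xdN\rceil}(G_w)}\Big)_+\Big)dx
\le\int_0^\infty\chi\big((1-\lambda x^\alpha)_+\big)dx+o(1).
$$

The last step uses Lemma 8 and dominated convergence: the integrand is at most $\chi(1)$ and eventually vanishes beyond $2\lambda^{-1/\alpha}$.

Put $e=\|\hat y-f^*\|_n$. Conditionally on the design, Theorem 5 gives

$$
\mathrm Ee^2\le(1+1/K+o(1))\,\psi(\ell_n)\,\sigma_n^2dN . \tag{14}
$$

Here $\psi(\ell)=C_\gamma+2\gamma\ell$ for part (a), and $\psi(\ell)=C_{\rm P}/u+2\ell/(1-u)$ for part (b).

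### C.4. The error of Step 2

For $\delta\le1/2$, (11) and the definition of $\pi_m$ give $\sum_m\|f_m\|_\tau\le2\Omega(f)$. Therefore

$$
\big|\|f\|_n-\|f\|\big|\le2\sqrt\delta\,\Omega(f). \tag{15}
$$

By (13),

$$
S:=\sqrt\tau\sum_m\|(I-\pi_m)f_m^*\|_{\mathcal H_m}\le2N^{-\alpha/2}dr\le Cd\sigma_n\sqrt N .
$$

Let $\Delta=\hat f-f^*$, $a=\sum_{m\in I_0}\|\pi_m\Delta_m\|_n$ and $a'=\Omega(\Delta)-a$. The triangle inequality gives $\Omega(f^*)-\Omega(\hat f)\le a-a'+2S$.

Whether or not $\Delta$ lies in the cone defining $\beta_2(I_0)$,

$$
\sum_{m\in I_0}\|\Delta_m\|\le\frac{\sqrt d}\beta\|\Delta\|+\frac12\sum_{m\notin I_0}\|\Delta_m\| .
$$

Apply (15) to $\Delta$ and to each component. Since $\|\pi_m\Delta_m\|_n\le\|\Delta_m\|_n\le\Omega(\Delta_m)$ and $d\delta/\beta^2\to0$, we obtain

$$
a-a'/2\le\frac{\sqrt d}\beta\|\Delta\|_n+o(1)\,\Omega(\Delta).
$$

Now $a-a'=\frac43(a-a'/2)-\frac13\Omega(\Delta)$. With $\nu=\beta/(K\sqrt d)$ and $n$ large, it follows that

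$$
Q:=\nu\{\Omega(f^*)-\Omega(\hat f)\}\le\frac2K\|\Delta\|_n-\frac\nu4\Omega(\Delta)+2\nu S . \tag{16}
$$

Put $\hat e=\|\hat y-\hat f\|_n$. Minimality in (7) gives $Q\ge-e$. The first-order condition gives $\langle\hat y-\hat f,f^*-\hat f\rangle_n\le\hat eQ$, which is trivial if $\hat e=0$. Consequently,

$$
e^2\ge\|\Delta\|_n^2+\hat e^2-2\hat eQ\ge\|\Delta\|_n^2-Q_+^2 .
$$

By (16), both $\|\Delta\|_n$ and $\nu\Omega(\Delta)/4$ are at most $e+2\|\Delta\|_n/K+2\nu S$. Since $\sqrt\delta/\nu\to0$, (15) yields

$$
\|\Delta\|\le\frac{1+o(1)}{1-2/K}\Big(e+\frac CK\sigma_n\sqrt{dN}\Big).
$$

Together with (14), this bounds the risk by $(1+C/K+o(1))\psi(\ell_n)\sigma_n^2dN$.

The infimum of the functions $\psi$ is $\Psi$. After division by $1+\ell$, each $\psi$ and $\Psi$ is positive and continuous on the compact interval $[0,\infty]$. Hence finitely many choices of $\gamma$ and $u$ attain $\Psi$ within a factor $1+1/K$ for all $\ell$. Use the best of them at $\ell_n$, and let $K\to\infty$ sufficiently slowly. The last assertion of the theorem is Lemma 7(ii). ∎

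## Appendix D: Proof of Theorem 3

The argument combines Pinsker's Gaussian prior with an unidentifiable support, as in Donoho et al. (1992). Passing to subsequences, assume that $\ell_n\to\ell\in[0,\infty]$. First let $\ell<\infty$.

Take a profile from Lemma 7(iii). By truncation, approximation and shrinkage, we may assume that $v$ is a bounded step function with compact support and $\int x^\alpha v<1$. We may also assume that either $v=0$ beyond $a$, or $0<\int_a^\infty h(v)<2\ell$. These changes reduce the value by an arbitrarily small amount.

Put $v_j=v(j/N)$ and $J=\lfloor aN\rfloor$. Split the kernels into $d$ groups, each with at least $M'=\lfloor M/d\rfloor$ members.

### D.1. The kernels for part (b)

Let the input consist of independent random signs $\psi_{j,m}$ and $\psi_{j,G}$, indexed by frequencies $j$, kernels $m$ and groups $G$. Let $\beta\to0$ slowly enough for Assumption 5. For $m\in G$, set

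$$
\phi_{j,m}=\begin{cases}\sqrt{1-\beta^2}\,\psi_{j,G}+\beta\psi_{j,m},&j\le J,\\ \psi_{j,m},&j>J,\end{cases}
\qquad k_m=\sum_j\mu_j\,\phi_{j,m}\otimes\phi_{j,m}.
$$

Here $\mu_j^{1+q}=c(j+j_0)^{-\alpha}$, with $j_0$ so large that $2\sum_j\mu_j\le1$. Assumptions 1 and 3 hold, and $\|\sum_mf_m\|^2\ge\beta^2\sum_m\|f_m\|^2$. Assumption 4 follows by optimizing $z>0$ in

$$
\|f\|_\infty^2\le2\sum_j\frac{\mu_j}{\mu_j+z}\big(\|f\|^2+z\|f\|_{\mathcal H_m}^2\big)\le Cz^{-s}\big(\|f\|^2+z\|f\|_{\mathcal H_m}^2\big).
$$

To check (3), we count the eigenvalues of $T_w$ that are at least $z$. Put $n_m=(cw_m/z)^{1/\alpha}$. Frequencies $j>J$ contribute at most $\sum_m(n_m-J)_+$.

For $j\le J$, the block of a group $G$ is a positive rank-one perturbation of $\beta^2\mu_j^{1+q}\operatorname{diag}(w_m)_{m\in G}$, and its trace is $\mu_j^{1+q}\sum_{m\in G}w_m$. The top eigenvalues of these blocks contribute at most

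$$
\sum_G\min\Big\{J,\Big(\sum_{m\in G}n_m^\alpha\Big)^{1/\alpha}\Big\}\le\sum_m\min(J,n_m).
$$

By interlacing, the others contribute at most $\beta^{2/\alpha}\sum_mn_m$. The total is at most $(1+\beta^{2/\alpha})d(c/z)^{1/\alpha}$, which gives (3).

For $J=0$, this construction also provides an example for part (a).

### D.2. Reduction to one group

In part (a), let $\phi_{j,m}$ be the eigenfunctions of $T_m$, and read $\beta$ as $0$ in what follows. In both parts, different groups span orthogonal spaces. We use independent priors on the groups and bound the Bayes risk of each group with all the others revealed.

Choose $m$ uniformly among $M'$ members of the group, and let

$$
f=\sigma_n\sum_j\sqrt{v_j}\,\zeta_j\phi_{j,m},\qquad \zeta_j\ \text{i.i.d. }\mathcal N(0,1).
$$

The variable $r^{-2}\|T_m^{-q/2}f\|_{\mathcal H_m}^2$ is a weighted chi-square sum. Its weights are $O(1/N)$, and its mean tends to $\int x^\alpha v<1$. It therefore exceeds $1$ with probability exponentially small in $N$.

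Condition the prior on the complementary event, so that the product prior lies in $\mathcal F$. The resulting Bayes estimator has norm at most $r$, and $r^2/\sigma_n^2$ is polynomial in $N$. By the Cauchy–Schwarz inequality, conditioning lowers the Bayes risk by at most $o(\sigma_n^2N)$. We may thus work with the unconditioned prior.

The frequencies $j\le J$ and $j>J$ span orthogonal spaces, so their errors add.

### D.3. Shared frequencies

Reveal $m$ and $(\zeta_j)_{j>J}$, and discard the coordinates with $v_j=0$. The posterior covariance of the remaining coefficients is

$$
\sigma_n^2\{\operatorname{diag}(v_j)^{-1}+\hat\Sigma\}^{-1},
$$

where the empirical Gram matrix $\hat\Sigma$ has mean $I$. By Jensen's inequality, the Bayes risk is at least

$$
\sigma_n^2\sum_{j\le J}\frac{v_j}{1+v_j}=\sigma_n^2N\Big(\int_0^a\frac v{1+v}+o(1)\Big). \tag{17}
$$

### D.4. Hidden frequencies

Suppose that $\int_a^\infty v>0$. Reveal $(\zeta_j)_{j\le J}$, and subtract the terms involving $\psi_{j,G}$ from the responses. Given the design and $m$, the standardized responses have law $Q_m=\mathcal N(\nu_m,I+V_m)$, where

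$$
\mathrm E|\nu_m|^2=\beta^2\sum_{j\le J}v_j=o(N).
$$

Only $O(N)$ frequencies occur, and $\|\cdot\|_\tau=O(\|\cdot\|)$ on their span. By (11), on $\mathcal E$ the ordered eigenvalues of $V_m$ are at most $1+o(1)$ times the ordered values $(v_j)_{j>J}$.

Let $Q_0=\mathcal N(0,I)$. Under $Q_m$, for a standard Gaussian vector $Z$,

$$
2\log\frac{dQ_m}{dQ_0}=|\nu_m|^2+2\nu_m^\top(I+V_m)^{1/2}Z+Z^\top V_mZ-\log\det(I+V_m).
$$

By Markov's and Chebyshev's inequalities, this is at most $N\int_a^\infty h(v)+o_P(N)$.

Choose $\ell'$ with $\frac12\int_a^\infty h(v)<\ell'<\ell$. For any data-dependent list $\mathcal L$ of at most $k$ kernels, with $k$ fixed, a change of measure gives

$$
\Pr(m\in\mathcal L)\le\Pr\Big(\log\frac{dQ_m}{dQ_0}>\ell'N\Big)+\frac{ke^{\ell'N}}{M'}\to0 . \tag{18}
$$

Let $g$ be the part of $f$ with $j>J$. Let $\hat g=\sum_{m'}\hat g_{m'}$ be the projection of an estimator onto the mutually orthogonal spaces spanned by $(\phi_{j,m'})_{j>J}$.

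Fix $\eta\in(0,1)$. If $\|\hat g-g\|\le(1-\eta)\|g\|$, then $\|\hat g_m\|\ge\eta\|g\|$ and $\|\hat g\|\le2\|g\|$. In that case $m$ belongs to the list

$$
\{m':\|\hat g_{m'}\|\ge\eta\|\hat g\|/2>0\},
$$

which has at most $4/\eta^2$ members. By (18), this has vanishing probability. Since $\|g\|^2/(\sigma_n^2N)\to\int_a^\infty v$ in probability, the Bayes risk is at least

$$
\sigma_n^2N\Big(\int_a^\infty v-o(1)\Big). \tag{19}
$$

Adding (17) and (19) over the $d$ groups proves both parts for finite $\ell$. At $\ell=0$ only the profile of value $C_{\rm P}$ is needed, because $D(0+)=0$.

Finally, let $\ell=\infty$ in part (a). Then $D(\ell_n)\sim2\ell_n$. In each group, use

$$
f=\sigma_n\{2(1-\eta)\log M'\}^{1/2}\phi_{1,m},
$$

with $m$ uniform. The resulting sum lies in $\mathcal F$ for large $n$, because $\log M'=o(nr^2)$. By (11), the log-likelihood ratio is $(1-\eta+o_P(1))\log M'$. The same list argument, with threshold $(1-\eta/2)\log M'$, gives risk at least $(1-o(1))\|f\|^2$ per group. Letting $\eta\downarrow0$ completes the proof. ∎
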